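# The Price of Noise in Game Tree Search: Pruning with Doubly Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy leaf evaluations are needed to find, with confidence $1-\delta$, an $\varepsilon$-optimal move in a minimax tree with $L$ leaves. Our benchmark is $D$, the number of leaves that randomized alpha-beta pruning reads when the leaves are noiseless wins and losses. A union bound gives a rule that takes $O(D\varepsilon^{-2}\log(L/\delta))$ samples, and at depth one the $\log L$ is known to be unnecessary. We show that on general trees it can be reduced drastically but cannot be removed. A *prune and audit* (PA) rule takes $O(D\varepsilon^{-2}((\log\log L)^2+\log(1/\delta)))$ samples on every tree. On some trees, every rule needs $\Omega(D\varepsilon^{-2}(\log\log L)^2/\log\log\log L)$ samples. At constant confidence, the price of noise is therefore $(\log\log L)^{2-o(1)}$.

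## 1. Introduction and Formulation

Let $T$ be a known finite rooted tree. Each internal node has at least two children and is marked Max or Min, and the root is Max. Suppose that each leaf $\ell$ yields independent samples in $[0,1]$ with unknown mean $\theta_\ell$. The value $V(v)$ of a node is $\theta_v$ at a leaf, and otherwise the maximum or minimum of its children's values.

A rule samples leaves adaptively, stops, and recommends a child of the root. It is $(\varepsilon,\delta)$-correct if, on every instance, the recommended child has value at least $V(\text{root})-\varepsilon$ with probability at least $1-\delta$. Let $N^*(T,\varepsilon,\delta)$ be the smallest worst-case expected number of samples of such a rule.

This is a standard model of Monte Carlo tree search [2, 4], in which a sample is a random play-out from a position. Depth one is best arm identification. Depth two covers the choice of an option that must perform well in the least favorable of several scenarios [3].

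If the leaves are bits that can be read exactly, much of the tree can be skipped. Alpha-beta pruning evaluates the children of a node one at a time, stopping at the first 1 at a Max node and at the first 0 at a Min node. Following Saks and Wigderson [10], give each node a distribution over orders of its children, with independent draws at different nodes. Let $d_z(v)$ be the largest expected number of leaves read in evaluating $v$, over inputs that give $v$ the value $z$. Let $D=D(T)$ be the minimum of $\max(d_0,d_1)$ at the root over these distributions. A tree with $L$ leaves has $D\le L$, and the complete alternating binary tree has $D=\Theta(L^{0.753\ldots})$.

The noisy problem has received steady attention. The guarantees in [2, 4, 5] depend on the gaps of the instance, and in the worst case they are of order at least $L\varepsilon^{-2}\log(L/\delta)$. Recent work treats the limit $\delta\to0$ [6] and fixed budgets [7]. Pruning with a union bound over the leaves gives $O(D\varepsilon^{-2}\log(L/\delta))$. The $\log L$ can be dropped at depth one [8]. Constant-depth formulas of linear size can also be evaluated with linearly many noisy queries [13], whereas majority needs the logarithm [12].

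Kaufmann and Koolen [4] suggest that their union bound over the leaves may be an artifact, and they raise the prospect of optimal stochastic pruning. We ask whether both can be had in the worst case: is $N^*=O(D\varepsilon^{-2}\log(1/\delta))$ for every tree? The answer is no, and we nearly determine the loss. There are absolute constants $c,C>0$ such that, for all large $L$, $\varepsilon\le1/8$ and $\delta\le1/4$,

$$
c\left(\frac{(\log\log L)^2}{\log\log\log L}+\log\frac1\delta\right)\le
\max_{T}\frac{\varepsilon^2N^*(T,\varepsilon,\delta)}{D(T)}\le
C\left((\log\log L)^2+\log\frac1\delta\right), \tag{1}
$$

where the maximum is over trees with at most $L$ leaves. All logarithms are natural.

One motivation is the work of Azizi, Ross and Zhang [1] on best arm identification. They observe that guarding equally against every possible error wastes samples. They instead weigh errors by a prior, and analyze each comparison as a gambler's ruin game through a martingale and Wald's equation. Our arguments loosely resemble theirs, with moves in place of arms. In the upper bound, weights on the moves act as a prior and decide which leaves deserve a careful look. In the lower bound, a prior on the winning moves forces long gambler's ruin games that pruning cannot avoid.

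Section 2 introduces the PA rule in a model where each leaf has a cheap label and an exact one. Section 3 builds these labels from samples and proves the upper bound in (1).

Section 4 proves the lower bound with Bernoulli leaves. Its priors and its gate-by-gate induction follow Saks and Wigderson [10] and Santha [11]. Lemma 7 adapts the online simulation of Ben-David, Blais, Göös and Maystre [14], and Lemma 6 is in the spirit of the per-arm lower bounds of [15]. We prove the forms that we need.

## 2. Prune and Audit Rule, Two-Label Case

Suppose that each leaf has an unknown bit $x_\ell$, and let $x_v$ be the resulting value of node $v$. For a cost of 1 we may buy a *rough label* $y_\ell$. The rough labels are independent, with $\mathbb P(y_\ell\ne x_\ell)\le\eta$. For a cost of $M$ we may buy $x_\ell$ itself.

Let $T$ have at most $L$ leaves, where $L\ge16$. Put $\alpha=1/\log(2L)$, let $q$ be the least integer with $(4/5)^{q-1}\le\alpha/18$, and set

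$$
M=\lceil4\log(2L)\rceil,\qquad \tau=\frac{\alpha}{36M^2},\qquad \xi=\frac{\delta\tau^2}{14},\qquad \eta=\frac{\xi\tau^q}{e}.
$$

Both $q$ and $\log(1/\tau)$ are $O(\log\log L)$, so

$$
\log(1/\eta)=O\big((\log\log L)^2+\log(1/\delta)\big). \tag{2}
$$

Fix order distributions that attain $D$, and write $w(v)=d_0(v)+d_1(v)$. To *evaluate $v$ exactly* means to run alpha-beta on the bits $x_\ell$ with fresh orders. Its expected cost is at most $Mw(v)$.

At a Max node $v$, fix a child with the largest $d_1$ and call it the *main* child. The others are *side* children, and $W(v)$ is the sum of their values of $w$. The weight of a move is

$$
r_i=1\ \text{ for the main child},\qquad r_i=d_1(i)/d_1(v)\ \text{ for a side child}.
$$

Every definition and statement in this section has a dual, obtained by exchanging Max with Min and 0 with 1. We state only one of the two.

The rule gives each visited node a *claim* about its value. A node is *settled* once its claim is known to be right. PA is the call SOLVE(root).

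> **Algorithm 1: Prune and audit (PA)**
>
> **SOLVE($v$)**, for a leaf or a Max node:
> 1. If $v$ is a leaf, buy $y_v$, claim $y_v$, and return.
> 2. With probability $M\tau$, evaluate every side child exactly. If one has value 1, choose it, settle $v$ with claim 1, and return.
> 3. Draw an order. For each child $i$ in that order:
>    - run SOLVE($i$);
>    - if $i$ is a side child and claims 1, run AUDIT($i,r_i$);
>    - if $i$ now claims 1, choose $i$, let $v$ claim 1, and return.
> 4. Let $v$ claim 0.
>
> **AUDIT($v,r$)**, for a node claiming 1:
> 1. If $v$ is settled, return.
> 2. If $v$ is a leaf and $r<\tau$, buy $x_v$ and settle $v$ with claim $x_v$.
> 3. If $v$ is a Min node, run AUDIT($i,r$) for every child $i$. If some child now claims 0, settle $v$ with claim 0.
> 4. If $v$ is a Max node with chosen child $i$, run AUDIT($i,rr_i$). If $i$ now claims 0, *repair* $v$: evaluate its other children exactly, and settle $v$ with the largest of their values.

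Thus an audit buys the exact bit of a leaf when the claim reaches that leaf through moves whose weights have a small product.

### 2.1. Preliminaries

Let $v$ be a Max node, and prescribe a value $z_i$ for each child. Giving every child a worst input with its prescribed value shows that

$$
\mathbb E\sum_i I\{i\text{ is reached}\}\,d_{z_i}(i)\le d_{\max_i z_i}(v), \tag{3}
$$

where the expectation is over the order at $v$. In particular,

$$
d_1(v)\ge d_1(i)+\sum_{k\ne i}\mathbb P(k\text{ precedes }i)\,d_0(k),\qquad d_0(v)=\sum_i d_0(i). \tag{4}
$$

**Lemma 1.**

(a) Every node satisfies $d_0/2\le d_1\le2d_0$.

(b) Every side child has $r_i\le4/5$.

(c) For every child $i$ of $v$,
$$\sum_{k\ne i}w(k)\le3\big(w(v)-w(i)\big),\qquad W(v)\le6\big(w(v)-w(i)\big).$$

*Proof.* (a) Use induction, and let $v$ be a Max node. Then $d_1(v)\le\sum_i\max(d_0(i),d_1(i))\le2d_0(v)$. Write $a_i=d_0(i)$. Averaging the inequality in (4) with weights $a_i/d_0(v)$ gives

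$$
d_1(v)\ge\frac{\sum_i a_i^2/2+\sum_{i<k}a_ia_k}{d_0(v)}=\frac{d_0(v)}2 .
$$

(b) Both $i$ and the main child have $d_1\ge d_1(i)$, and hence $d_0\ge d_1(i)/2$. One of the two precedes the other with probability at least $1/2$. So (4) gives $d_1(v)\ge\frac54d_1(i)$.

(c) By (4) and (a),
$$w(v)-w(i)\ge\sum_{k\ne i}d_0(k)\ge\frac13\sum_{k\ne i}w(k).$$
This proves the first inequality, and also the second when $i$ is the main child $m$. Otherwise $w(i)\le3d_1(i)\le3d_1(m)\le2w(m)$, so $W(v)\le2\sum_{k\ne i}w(k)$. ∎

Let $\varphi(v)=w(v)^\alpha$, which lies in $[1,e]$, and let $\varphi^*$ be its largest value among the children of $v$. The next lemma shows that the numbers $r_i^q$ behave like prior probabilities of the moves.

**Lemma 2.** At every internal node,

$$
\varphi(v)-\varphi^*\ge\frac{\alpha\,\varphi(v)W(v)}{6w(v)},\qquad\sum_i r_i^q\varphi(i)\le\varphi(v).
$$

*Proof.* Concavity gives $\varphi(v)-\varphi(i)\ge\alpha\varphi(v)(w(v)-w(i))/w(v)$, so the first inequality follows from Lemma 1(c).

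In the sum, the main child contributes at most $\varphi^*$. By Lemma 1(a), the weights of the side children add up to at most $3W(v)/w(v)$. By Lemma 1(b), these children contribute at most

$$
\varphi(v)\left(\frac45\right)^{q-1}\frac{3W(v)}{w(v)}\le\frac{\alpha\varphi(v)W(v)}{6w(v)}\le\varphi(v)-\varphi^*. \qquad ∎
$$

### 2.2. Analysis of PA

For a node with $x_v=0$, define a set $S(v)$ of leaves that proves this value. A leaf has $S(v)=\{v\}$. A Min node takes the set of its first child of value 0, and a Max node takes the union over its children.

For $\ell\in S(v)$, let $r(\ell\mid v)$ be the product of the weights of Max's moves on the path from $v$ to $\ell$. Let $\mathcal E(v,r)$ be the event that some $\ell\in S(v)$ with $r\cdot r(\ell\mid v)\ge\tau$ has a wrong rough label. This event is empty when $r<\tau$.

Lemma 2 and induction give $\sum_{\ell\in S(v)}r(\ell\mid v)^q\le\varphi(v)$. A union bound therefore yields

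$$
\mathbb P(\mathcal E(v,r))\le\eta\,(r/\tau)^q\varphi(v)\le\xi r^q. \tag{5}
$$

**Lemma 3.** Settled claims are correct, and an audit never changes a correct claim. If $x_v=0$, then:

- AUDIT($v,r$) leaves $v$ claiming 1 only on $\mathcal E(v,r)$;
- SOLVE($v$) ends with claim 1 only on $\mathcal E(v,1)$.

*Proof.* A claim changes only when its node is settled. Every settlement rests on exact values or on settled children, which proves the first sentence.

For AUDIT, use induction on the height. At a leaf, a wrong claim survives only if $r\ge\tau$ and the rough label is wrong. At a Min node all children must still claim 1, including the one that defines $S(v)$. At a Max node no repair can have occurred, so the chosen child $i$ survived AUDIT($i,rr_i$). Finally, $\mathcal E(i,rr_i)\subset\mathcal E(v,r)$.

For SOLVE, the leaf case is immediate. If a Min node claims 1, the child $i$ that defines $S(v)$ ends with claim 1. An audit cannot have created that wrong claim, so SOLVE($i$) did, and induction applies. If a Max node chooses $i$, then $\mathcal E(i,r_i)$ holds, by induction for the main child and by the AUDIT statement for a side child. This event is contained in $\mathcal E(v,1)$. ∎

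**Lemma 4.** Apart from repairs, AUDIT($v,r$) on a claim of 1 buys at most $d_1(v)\min(1,\tau/r)$ bits.

*Proof.* This holds at a leaf. At a Min node, $d_1$ is additive over the children. At a Max node with chosen child $i$, both $d_1(i)$ and $d_1(i)/r_i$ are at most $d_1(v)$. ∎

**Proposition 1.** The expected cost of PA is at most $eD$. With probability at least $1-2\xi$, the root's claim is correct and its chosen child, if any, has value 1.

*Proof.* By Lemma 3 and (5), each call of SOLVE errs with probability at most $\xi$. The root chooses a child of value 0 with probability at most $\sum_i\eta(r_i/\tau)^q\varphi(i)$, which is at most $\xi$ by Lemma 2.

For the cost, we charge repairs in advance. A node is repaired at most once, and only if its chosen child $i$ had a wrong claim. Whenever such a child is chosen, we charge $M\sum_{k\ne i}w(k)$ immediately and treat a later repair as free. This cannot lower the expected total.

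Let $\mathrm{cost}(v)$ be the cost of SOLVE($v$) under this accounting, and let $Z_v$ be the claim it returns. We show by induction that

$$
\mathbb E\,\mathrm{cost}(v)\le\varphi(v)\,\mathbb E\,d_{Z_v}(v). \tag{6}
$$

This holds at a leaf. Let $v$ be a Max node and write $W=W(v)$. Imagine running SOLVE($i$), and any audit that follows it in step 3, for every child whether or not it is reached. Let $Z_i'$ be the final claim of $i$, and let $Z'=\max_iZ_i'$. These runs are independent of one another and of the random choices at $v$. In particular, the event that $i$ is reached is independent of the run at $i$.

Step 2 has expected cost at most $M^2\tau W$. If step 3 is run, its expected cost has four parts.

1. *Calls of SOLVE.* We have $Z_i\ne Z_i'$ only for side children, and then with probability at most $\xi$. By independence, induction and (3), these calls cost at most $\varphi^*\,\mathbb E\,d_{Z'}(v)+e\xi W$.

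2. *Audits of wrong claims.* By Lemma 4, these cost at most $M\xi W$.

3. *The advance charge at $v$.* The main child contributes at most $M\xi W$. A side child can be wrongly chosen only if $r_i\ge\tau$, in which case
$$\sum_{k\ne i}w(k)\le3w(v)\le9d_1(v)\le9w(i)/\tau .$$
So the side children contribute at most $9M\xi W/\tau$.

4. *The audit of a correct claim.* This happens at most once, because it ends the search, and only if some side child has value 1. By Lemma 4, it costs at most $M\tau\,d_1(v)$.

The purpose of step 2 is to pay for the fourth part. If no side child has value 1, that part is absent and $Z_v=Z'$. Otherwise step 3 is skipped with probability $M\tau$, and

$$
\mathbb E\,d_{Z_v}(v)=M\tau\,d_1(v)+(1-M\tau)\,\mathbb E\,d_{Z'}(v).
$$

Since $\varphi^*\ge1$, in both cases

$$
\mathbb E\,\mathrm{cost}(v)\le\varphi^*\,\mathbb E\,d_{Z_v}(v)+\Big(M^2\tau+\frac{14M\xi}{\tau}\Big)W\le\varphi^*\,\mathbb E\,d_{Z_v}(v)+\frac{\alpha W}{18}.
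$$

Because $d_{Z_v}(v)\ge w(v)/3$, Lemma 2 gives $(\varphi(v)-\varphi^*)\,\mathbb E\,d_{Z_v}(v)\ge\alpha W/18$. This proves (6), whose right side is at most $eD$ at the root. ∎

## 3. Prune and Audit Rule, Bounded Case

We return to leaves that yield samples in $[0,1]$. Fix a threshold $u$ and a tolerance $3a$, and let $m=\lceil\log(1/\eta)/(2a^2)\rceil$. At each leaf, let $\bar X$ be the mean of the first $m$ samples and $\bar X'$ the mean of the next $(M-1)m$. Define

$$
y_\ell=I\{\bar X\ge u\},\qquad
x_\ell=\begin{cases}1&\text{if }\bar X'>u+2a,\\ 0&\text{if }\bar X'<u-2a,\\ y_\ell&\text{otherwise.}\end{cases}
$$

Samples are drawn only when PA first asks for them. A unit of cost then corresponds to at most $m$ samples.

**Proposition 2.** With these labels, PA takes at most $(eD+1)m$ samples in expectation. With probability at least $1-\delta$, both of the following hold:

- if the root claims 0, then $V(\text{root})\le u+3a$;
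- if the root claims 1, then its chosen child has value at least $u-3a$.

*Proof.* Let $G$ be the event that $|\bar X'-\theta_\ell|\le a$ at every leaf. Hoeffding's inequality gives $\mathbb P(G^c)\le2L\eta^{M-1}\le\eta/(4L^2)$. At most $LMm$ samples are ever drawn, so $G^c$ contributes at most $m$ to the expectation.

Condition on $G$. The leaves remain independent, and the law of each $\bar X$ is unchanged. If $|\theta_\ell-u|\le a$, then $x_\ell=y_\ell$. If $\theta_\ell>u+a$, then $y_\ell=1$ implies $x_\ell=1$. In that case the labels agree when $x_\ell=0$, and

$$
\mathbb P(y_\ell=0\mid x_\ell=1)=1-\frac{\mathbb P(y_\ell=1)}{\mathbb P(x_\ell=1)}\le\mathbb P(y_\ell=0)\le\eta .
$$

The case $\theta_\ell<u-a$ is symmetric. Hence Proposition 1 applies conditionally on $G$ and on all the bits $x_\ell$.

On $G$, $x_\ell=1$ implies $\theta_\ell\ge u-3a$, and $x_\ell=0$ implies $\theta_\ell\le u+3a$. These implications pass from the leaves to every node. The total failure probability is at most $2\xi+\eta/(4L^2)\le\delta$. ∎

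**Corollary 1.** For every tree with at most $L$ leaves, where $L\ge16$, and all $\varepsilon,\delta\in(0,1/2]$,

$$
N^*(T,\varepsilon,\delta)=O\Big(\frac{D}{\varepsilon^2}\Big((\log\log L)^2+\log\frac1\delta\Big)\Big).
$$

*Proof.* Let $J$ be the least integer with $(3/4)^J\le\varepsilon/4$. We maintain an interval for $V(\text{root})$, starting from $[0,1]$. At stage $t=0,\ldots,J-1$, apply Proposition 2 at the midpoint, with tolerance $(3/4)^t/4$ and error probability $\delta2^{-(J-t)-1}$. Discard the bottom quarter after a claim of 1, and the top quarter after a claim of 0.

Let $u_0$ be the left end of the final interval. Run PA once more with threshold $u_0-\varepsilon/3$, tolerance $\varepsilon/4$ and error probability $\delta/2$. Recommend its chosen child, or any child if there is none. If all runs succeed, the last claim is 1 and the recommended child has value at least $V(\text{root})-5\varepsilon/6$.

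By (2), the expected cost of stage $t$ is of order at most

$$
D\varepsilon^{-2}(9/16)^{J-t}\big((\log\log L)^2+\log(1/\delta)+J-t\big).
$$

The last run obeys the same bound with $t=J$. Summing over $t$ proves the result. ∎

## 4. The Lower Bound, Bernoulli Case

Let $\gamma=2\varepsilon\le1/4$. Each leaf has a bit $x_\ell$, and its samples are Bernoulli with mean $\frac12+\gamma$ if $x_\ell=1$ and $\frac12-\gamma$ if $x_\ell=0$. The Kullback–Leibler divergence between these two laws is

$$
\kappa=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le64\varepsilon^2 .
$$

Our trees are built from one gate. For an even $K\ge4$ and trees $A,B$, let $\Gamma(A,B)$ be a Max node with two children. Its *wide* child is a Min node over $K$ copies of $A$, and its *narrow* child is a Min node over $K/2$ copies of $B$.

Fix $p\le1/2$. For each node we define priors $F_0$ and $F_1$ on the inputs that give it value 0 and 1. Given their values, the children follow their own priors independently. Their values are drawn as follows.

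- At a Min node, $F_1$ gives every child the value 1. Under $F_0$, one uniformly chosen child has value 0 and the others have value 1.
- At a Max node, $F_0$ gives both children the value 0. Under $F_1$, exactly one child has value 1, and it is the narrow child with probability $p$.

Without noise, a winning narrow move costs almost nothing extra. Refuting the wide child takes about $K/2$ evaluations and confirming the narrow child takes $K/2$ more, which matches the cost of confirming the wide child. With noise, a win that relies on several unlikely moves needs much stronger evidence.

### 4.1. Preliminaries

A *procedure* on $v$ is a randomized adaptive way of drawing a bounded number of samples below $v$. Its record consists of its random seed and its samples. Let $\mathbb P_z$ be the law of the record under $F_z$, and let $\Delta$ be the total variation distance between $\mathbb P_0$ and $\mathbb P_1$. For a fixed input $x$, we write $\mathbb P_x$.

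Each leaf has a nonnegative charge per sample, which is $\kappa$ unless we say otherwise. Let $C_z$ be the expected total charge under $F_z$. We say that $v$ has *$z$-price* $(c,\sigma)$, where $c,\sigma\ge0$, if

$$
C_z\ge c\Delta-\sigma\quad\text{for every procedure on }v .
$$

We begin with the gambler's ruin game at one leaf. Let $N_\ell$ be its number of samples and $S_\ell$ its number of successes minus failures. The likelihood ratio of $x_\ell=1$ against $x_\ell=0$ is

$$\lambda_\ell=\left(\frac{1+2\gamma}{1-2\gamma}\right)^{S_\ell}.$$

One sample changes it by a factor of at most 3. Let $\psi(\lambda)=\log\lambda+1/\lambda-1$, which is nonnegative.

**Lemma 5.** If $x_\ell=1$, then $\mathbb E\,\psi(\lambda_\ell)=\kappa\,\mathbb E N_\ell$ at every bounded stopping time. Consequently, every procedure on a single leaf and every event $E$ satisfy
$$\mathbb P_0(E)\le3\mathbb P_1(E)+4C_1 .$$

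*Proof.* Wald's equation gives $\mathbb E\log\lambda_\ell=\kappa\,\mathbb EN_\ell$, and $1/\lambda_\ell$ is a martingale with mean 1. For the consequence, use $\mathbb P_0(E)=\mathbb E_1[I\{E\}/\lambda_\ell]$ and the fact that $1/\lambda\le4\psi(\lambda)$ when $1/\lambda>3$. ∎

The next lemma says that, to rule out $s$ single-leaf changes at once, a rule must be prepared to play each game until its log-likelihood ratio is of order $\log s$.

**Lemma 6.** Fix an input $x$ and a set of $s\ge e^4$ leaves with bit 0. For $\omega$ in this set, let $x^\omega$ be $x$ with bit $\omega$ changed to 1. Every procedure and every event $E$ satisfy

$$
\mathbb P_x(E)\le\frac4s\sum_\omega\mathbb P_{x^\omega}(E)+\frac{16\kappa}{s\log s}\sum_\omega\mathbb E_{x^\omega}N_\omega+e^{-\sqrt s/24}.
$$

*Proof.* A change of measure gives

$$
\mathbb P_x(E)\le\frac4s\sum_\omega\mathbb P_{x^\omega}(E)+\mathbb P_x\Big(\sum_\omega\lambda_\omega<\frac s4\Big).
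$$

Let $E_\omega$ be the event that $\lambda_\omega$ reaches at least $\sqrt s$ during the procedure. Let $\tilde\lambda_\omega$ be $\lambda_\omega$ frozen at that moment. Since $\lambda_\omega\ge\tilde\lambda_\omega-\tilde\lambda_\omega I\{E_\omega\}$, the last event in the display implies

$$
\sum_\omega\tilde\lambda_\omega I\{E_\omega\}\ge\frac s4\qquad\text{or}\qquad\sum_\omega\tilde\lambda_\omega\le\frac s2 .
$$

By Markov's inequality, the first alternative has probability at most $\frac4s\sum_\omega\mathbb P_{x^\omega}(E_\omega)$. On $E_\omega$ we have $\psi(\tilde\lambda_\omega)\ge\frac12\log s-1\ge\frac14\log s$. So Lemma 5 gives $\mathbb P_{x^\omega}(E_\omega)\le4\kappa\,\mathbb E_{x^\omega}N_\omega/\log s$.

For the second alternative, continue sampling after the procedure stops, until every $\omega$ has the same fixed number of samples. Let $Y_\omega$ be the frozen ratio at that point. Under $\mathbb P_x$, the $Y_\omega$ are independent, have mean 1, and lie in $[0,3\sqrt s]$. Moreover, $\tilde\lambda_\omega$ is the conditional mean of $Y_\omega$ given the original record. Jensen's inequality and $e^{-y}\le1-y+y^2/2$ give, for $t>0$,

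$$
\mathbb E_x\,e^{-t\sum_\omega\tilde\lambda_\omega}\le\prod_\omega\mathbb E_x\,e^{-tY_\omega}\le\exp\Big(-ts+\tfrac32t^2s^{3/2}\Big).
$$

With $t=1/(6\sqrt s)$, Markov's inequality bounds the probability of the second alternative by $e^{-\sqrt s/24}$. ∎

Prices can be passed up the tree by solving a noiseless problem at each node. The following lemma is proved in the appendix.

**Lemma 7.** Suppose that each child $i$ of $v$ has 0-price $(c_0(i),\sigma_i)$ and 1-price $(c_1(i),\sigma_i)$. Consider deterministic algorithms that read the values $x_i$ of the children exactly, paying $c_{x_i}(i)$ for each read. Let $\Delta'$ be the total variation distance between the laws of what such an algorithm sees under $F_0$ and $F_1$.

If every such algorithm pays at least $c\Delta'$ in expectation under $F_z$, then $v$ has $z$-price $(c,\sum_i\sigma_i)$.

**Lemma 8.**

(a) A Min node over $k$ children of 1-price $(c,\sigma)$ has 1-price $(kc,k\sigma)$ and 0-price $((k-1)c/2,\,k\sigma)$.

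(b) Let $A$ and $B$ have 1-prices $(c_A,\sigma)$ and $(c_B,\sigma)$, where $4pc_A\le c_B\le c_A$. Then $\Gamma(A,B)$ has 1-price

$$
\Big((K-2)\Big[\Big(1-\frac p2\Big)c_A+\frac p2c_B\Big],\ \frac{3K}2\sigma\Big).
$$

*Proof.* We apply Lemma 7 in both parts.

(a) The children trivially have 0-price $(0,\sigma)$. Suppose the algorithm reads $t$ children when all values are 1. Then $\Delta'=t/k$, and it pays $tc$ under $F_1$. Under $F_0$, the expected number of ones it reads is at least
$$\sum_{i=1}^t\frac{k-i}{k}\ge\frac{t(k-1)}{2k}.$$

(b) Put $a=(K-2)c_A$ and $b=(K-2)c_B/2$. By (a), we may price the wide child at $a$ when its value is 1 and at $a/2$ when it is 0. For the narrow child we may use $b$ and $b/2$. We have $2pa\le b\le a/2$, so the claimed coefficient $c=(1-p/2)a+pb$ is at most $a$.

An algorithm that reads anything falls into one of four cases, according to what it reads when both values are 0.

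| Reads | $\Delta'$ | Lower bound on payment under $F_1$ |
|---|---|---|
| wide only | $1-p$ | $(1-p)a$ |
| narrow only | $p$ | $b/2\ge pa$ |
| wide, then narrow | $1$ | $(1-p)a+p(a/2+b)=c$ |
| narrow, then wide | $1$ | $(1-p)(b/2+a)+pb\ge c$ |

The last inequality uses $(1-p)b\ge pa$. In each case the payment is at least $c\Delta'$. ∎

Lemmas 5 and 6 contain a multiple of $\mathbb P_1(E)$, or of its analogue, so they do not yet give prices. A large Min node removes that term.

**Lemma 9.** Suppose that every procedure on $v$ and every event $E$ satisfy
$$\mathbb P_0(E)\le\Lambda\mathbb P_1(E)+C_1/c+\zeta,$$
where $\Lambda\ge1$. Then a Min node over $k$ copies of $v$ has 1-price

$$
\Big(\frac{kc}2,\ \frac{kc}2\big(2\zeta+\sqrt{6\Lambda/k}\big)\Big).
$$

*Proof.* Let $R_i$ be the likelihood ratio of $F_0$ against $F_1$ for the samples from copy $i$. Then $\Delta=\mathbb E_1(\frac1k\sum_iR_i-1)^+$. Let $E_i$ be the event that $R_i$ reaches at least $2\Lambda$, and let $\tilde R_i$ be $R_i$ frozen at that moment. All conditional success probabilities lie in $[\frac14,\frac34]$, so $\tilde R_i\le6\Lambda$.

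Under $\mathbb P_1$, the $\tilde R_i$ are martingales with mean 1, and only one moves at each step. They are therefore uncorrelated, with variances at most $6\Lambda$. Since $R_i\le\tilde R_i+R_iI\{E_i\}$,

$$
\Delta\le\sqrt{6\Lambda/k}+\frac1k\sum_i\mathbb P^{(i)}(E_i),
$$

where under $\mathbb P^{(i)}$ copy $i$ follows $F_0$ and the others follow $F_1$.

A change of measure gives $\mathbb P^{(i)}(E_i)\ge2\Lambda\mathbb P_1(E_i)$. Now apply the hypothesis to the procedure on copy $i$ that simulates the other copies from $F_1$. This gives $\mathbb P^{(i)}(E_i)\le2C_{1,i}/c+2\zeta$, where $C_{1,i}$ is the part of $C_1$ spent in copy $i$. Summing over $i$ completes the proof. ∎

### 4.2. The Hard Trees

Let $n$ be large, and set

$$
p=\frac1n,\quad j=\Big\lfloor\frac{\log n}{\log\log n}\Big\rfloor,\quad s=\binom nj,\quad\rho=s\Big(\frac p2\Big)^j,\quad K=16^{n^2}.
$$

Since $(n/j)^j\le s\le n^j$ and $(2j)^j\le(\log n)^j\le n$, for large $n$ we have

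$$
\frac1n\le\rho\le\frac12,\qquad\frac{\log^2n}{3\log\log n}\le\log s\le\log^2n,\qquad e^{-\sqrt s/24}\le4^{-n^2}. \tag{7}
$$

For $0\le g\le n$, put $b_g=K^{1+g(n+1)}$ and $\beta_g=(K-2)^{1+g(n+1)}$. Let $P_g$ be a Min node over $b_g$ leaves, and let $Q_0=P_0$. Given $Q_g$, define

$$
H(0,i)=\begin{cases}Q_g&i<j,\\P_g&i\ge j,\end{cases}\qquad H(t,i)=\Gamma\big(H(t-1,i),H(t-1,i+1)\big),
$$

and let $Q_{g+1}$ be a Min node over $K$ copies of $H(n,0)$.

Thus $Q_{g+1}$ has $n$ layers of gates above $(3/2)^nK^{n+1}$ *bottom copies*. A bottom copy is $P_g$ if it is reached through at least $j$ narrow moves, and $Q_g$ otherwise. The copies of $P_g$ will force long games, but they carry only about a fraction $\rho$ of the work. Repeating the construction $n$ times makes that fraction constant.

The final tree $T_n$ is a Max root whose children are $Q_n$ and one extra leaf. It has at most $(3/2)^{n^2}b_n+1\le e^{3n^4}$ leaves.

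**Lemma 10.** For large $n$, $D(T_n)\le5b_n$.

*Proof.* Search the wide child first at every gate, and use uniformly random orders at Min nodes. Suppose all copies of $A$ and $B$ in a gate have $d_1\le u$. By Lemma 1(a), whose proof applies to any order distributions, they have $d_0\le2u$.

Confirming the wide child costs at most $Ku$. Refuting it and then confirming the narrow child costs at most
$$\frac{(K-1)u}{2}+2u+\frac{Ku}{2}\le(K+2)u.$$
By induction, $d_1(Q_n)\le(K+2)^{1+n(n+1)}\le2b_n$. Hence $d_0(Q_n)\le4b_n$, and the extra leaf adds at most 1. ∎

### 4.3. Analyzing Rules on the Hard Trees

Define $A_0=1/16$ and

$$
A_{g+1}=(1-\rho)A_g+\rho\,\frac{\log s}{192},\qquad\sigma_g=n\,2^{ng}\,4^{-n^2}b_g .
$$

For large $n$, we have $1/16\le A_g\le\log^2n$ for all $g$.

**Proposition 3.** For large $n$ and $0\le g\le n$, the tree $Q_g$ has 1-price $(A_g\beta_g,\sigma_g)$.

*Proof.* Lemmas 5 and 9 show that $P_g$ has 1-price $(b_g/8,\,4^{-n^2}b_g)$, because $b_g\ge K$. This covers $g=0$.

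For the step from $g$ to $g+1$, we split the charges in $Q_{g+1}$ into two accounts. The first takes the full charge in bottom copies of $Q_g$ and half the charge in bottom copies of $P_g$. The second takes the remaining half.

*First account.* The bottom copies of $Q_g$ and $P_g$ have 1-prices $(A_g\beta_g,\sigma_g)$ and $(\beta_g/16,\sigma_g)$, respectively. Let $h(0,i)$ be $A_g$ for $i<j$ and $1/16$ for $i\ge j$, and put

$$
h(t,i)=\Big(1-\frac p2\Big)h(t-1,i)+\frac p2\,h(t-1,i+1).
$$

These numbers are nonincreasing in $i$ and lie in $[1/16,\log^2n]$. So the condition of Lemma 8(b) holds for large $n$, and $H(t,i)$ has 1-price

$$
\big((K-2)^t\beta_g\,h(t,i),\ (3K/2)^t\sigma_g\big).
$$

A binomial variable with parameters $n$ and $p/2$ is at least $j$ with probability at most $s(p/2)^j=\rho$. Hence $h(n,0)\ge(1-\rho)A_g$. By Lemma 8(a), the first account gives $Q_{g+1}$ the 1-price

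$$
\big((1-\rho)A_g\beta_{g+1},\ (3/2)^nK^{n+1}\sigma_g\big). \tag{8}
$$

*Second account.* For now, charge $\kappa$ per sample in bottom copies of $P_g$ and nothing elsewhere. Let $x$ be an input to $H(n,0)$ in the support of $F_0$. Each sequence of $n$ wide and narrow moves determines exactly one path of nodes of value 0 from the root to a bottom copy. When exactly $j$ of the moves are narrow, that copy is $P_g$, and it contains exactly one leaf with bit 0. Let $\Omega(x)$ be the set of these $s$ leaves.

For $\omega\in\Omega(x)$, changing bit $\omega$ changes exactly the values on its path. Compare the two priors node by node along this path. With $\pi=p^j(1-p)^{n-j}$ and $\nu=2^j/(K^nb_g)$, we get

$$
F_0(x)\,\pi=F_1(x^\omega)\,\nu . \tag{9}
$$

Here $\nu$ is the probability of reaching $\omega$ in the input $x^\omega$ by following the child of value 1 at Max nodes and a uniformly chosen child at Min nodes. For a fixed input in the support of $F_1$, these probabilities sum to at most 1. Also, the pair $(x^\omega,\omega)$ determines $x$. Therefore (9) gives

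$$
\mathbb P_1(E)\ge\pi\sum_xF_0(x)\sum_{\omega\in\Omega(x)}\mathbb P_{x^\omega}(E),
$$

$$
C_1\ge\frac{\pi\kappa}{\nu}\sum_xF_0(x)\sum_{\omega\in\Omega(x)}\mathbb E_{x^\omega}N_\omega .
$$

Since $(1-p)^{n-j}\ge1/3$, we have $s\pi\ge1/(3n)$ and $s\pi/\nu\ge\rho K^nb_g/3$. Averaging Lemma 6 over $x$ and using (7) now yields

$$
\mathbb P_0(E)\le12n\,\mathbb P_1(E)+\frac{48\,C_1}{\rho K^nb_g\log s}+4^{-n^2}.
$$

Apply Lemma 9 with $k=K$, and then halve the charges. For large $n$, we have $(2+\sqrt{72n})\log s\le n$. So the second account gives $Q_{g+1}$ the 1-price

$$
\Big(\frac{\rho\log s}{192}\,b_{g+1},\ n\,4^{-n^2}b_{g+1}\Big). \tag{10}
$$

The inequalities expressed by (8) and (10) hold for the same procedure, with the same prior and the same $\Delta$, so they can be added. Since $b_{g+1}\ge\beta_{g+1}$ and $(3/2)^n2^{ng}+1\le2^{n(g+1)}$, their sum gives the price $(A_{g+1}\beta_{g+1},\sigma_{g+1})$. ∎

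**Corollary 2.** There is an absolute $c>0$ such that, for all large $L$, some tree $T$ with at most $L$ leaves satisfies

$$
N^*(T,\varepsilon,\delta)\ge c\,\frac{D(T)}{\varepsilon^2}\,\frac{(\log\log L)^2}{\log\log\log L}
\qquad\text{for all }\varepsilon\le\tfrac18,\ \delta\le\tfrac14 .
$$

*Proof.* Take $T=T_n$ with $n=\lfloor((\log L)/3)^{1/4}\rfloor$, and give the extra leaf mean $1/2$. With probability at least $3/4$, a correct rule recommends $Q_n$ under $F_1$ and the extra leaf under $F_0$.

Simulate the extra leaf and truncate the rule after $t$ samples. This gives a procedure on $Q_n$ whose $\Delta$ has limit at least $1/2$ as $t\to\infty$. By Proposition 3,

$$
\kappa N^*(T,\varepsilon,\delta)\ge A_n\beta_n/2-\sigma_n .
$$

Since $\rho\ge1/n$, we have $A_n\ge(1-e^{-1})(\log s)/192\ge(\log s)/400$. Also $\beta_n\ge b_n/2$ and $\sigma_n=n2^{-n^2}b_n$. For large $n$, the right side is therefore at least $b_n(\log s)/2000$. The result follows from (7), Lemma 10, $\kappa\le64\varepsilon^2$ and $\log n=\Theta(\log\log L)$. ∎

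A tree with two leaves already needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples, by the classical two-point bound $\kappa\,\mathbb EN\ge(1-2\delta)\log((1-\delta)/\delta)$; see also [9]. Taking the harder of the two trees, and using Corollary 1, proves (1).

**Remark 1.** The same proof applies to deciding the value of $Q_n$, which is a read-once AND/OR formula. With $\gamma=1/4$, it shows that the noisy query complexity of such a formula can exceed its zero-error randomized query complexity by a factor of $(\log\log L)^{2-o(1)}$.

## 5. Conclusion

We compared fixed-confidence search in a noisy game tree with alpha-beta pruning in the noiseless tree. Weighting errors by the moves that lead to them replaces the $\log L$ of the union bound by $O((\log\log L)^2)$ on every tree, while keeping all the savings of pruning. A prior on the winning moves, analyzed through gambler's ruin games, shows that the exponent 2 cannot be lowered.

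A factor of $\log\log\log L$ remains between the two bounds. Our results concern the worst case over leaf means, and we have not optimized the constants. On some trees, noiseless algorithms that are not depth-first beat alpha-beta [16]. The lower bound holds against that stronger benchmark as well, but we do not know whether the upper bound does.

## Appendix

### A. Proofs

*Proof of Lemma 7.* Given a procedure on $v$, we construct a randomized algorithm that generates its record while reading only some of the children's values.

A history $h$ of child $i$ is a sequence of sampled leaves and their outcomes. Let $f_{i,z}(h)$ be the probability of those outcomes at those leaves under the child's prior $F_z$, and put $m_i=\min(f_{i,0},f_{i,1})$. For a given next leaf, write $ho$ for the history extended by outcome $o$. Then

$$
\sum_of_{i,z}(ho)=f_{i,z}(h),\qquad\sum_om_i(ho)\le m_i(h).
$$

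The algorithm runs the procedure and answers a request in child $i$ as follows.

- If $x_i$ has not been read, it answers $o$ with probability $m_i(ho)/m_i(h)$. With the remaining probability, it reads $x_i$.
- If $x_i$ has been read, now or earlier, it answers $o$ with probability proportional to $f_{i,x_i}(ho)-m_i(ho)$.

Fix the values $(x_i)$ and the procedure's seed. We claim that a sequence of requests and answers consistent with the procedure, with child histories $(h_i)$ and set of read children $U$, has probability

$$
\prod_{i\notin U}m_i(h_i)\prod_{i\in U}\big(f_{i,x_i}(h_i)-m_i(h_i)\big). \tag{11}
$$

This holds initially, and a request changes only one factor. The unread factor becomes $m_i(ho)$. The total weight of having read $x_i$, earlier or at this request, is $f_{i,x_i}(h)-\sum_om_i(ho)$. This is exactly the normalizing constant in the second rule, so the read factor becomes $f_{i,x_i}(ho)-m_i(ho)$. This proves (11).

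Summing (11) over $U$ shows that the generated record has the correct law. Summing over complete records and over sets $U$ containing $i$, and averaging over the seed, gives the probability of reading $x_i$. It equals the total variation distance between the laws of the record for $x_i=0$ and $x_i=1$, with the other values fixed.

Now apply the price of child $i$ to the procedure that simulates all the other children with those fixed values. Its record determines the original record, so

$$
c_{x_i}(i)\,\mathbb P(x_i\text{ is read})\le\mathbb E[\text{charge in child }i]+\sigma_i .
$$

Sum over $i$ and average the values over $F_z$. The algorithm's expected payment is then at most $C_z+\sum_i\sigma_i$.

On the other hand, fixing all of the algorithm's random choices makes it deterministic. Its expected payment is thus at least $c$ times the average of $\Delta'$ over those choices. That average is at least $\Delta$, because the generated record is a function of the random choices and the values read. Hence $C_z\ge c\Delta-\sum_i\sigma_i$. ∎
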